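# Precise analysis of ridge interpolators under heavy correlations and heavy tails – sharp moment thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ridge regression, minimum norm interpolation, and least squares when both the rows and the columns of the feature matrix are correlated. Stojnic determined the prediction risk of these estimators for Gaussian features, proportional dimensions, and a fixed penalty. We show that his characterization needs only independent innovations of *finite variance*. The spectra, the aspect ratio, the signal, the noise, and the penalty $\lambda\ge0$ are arbitrary, provided that the effective dimension diverges and the problem stays away from the interpolation peak. The error is negligible compared with the risk plus the effective noise level.

When the risk is much smaller than the noise, as in benign overfitting, a second threshold appears. An approximation with vanishing *relative* error holds under $5/2$ moments. It fails by an unbounded factor for a fixed law having all moments of lower order.

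**Index Terms: Ridge estimators; Interpolators; Correlated samples; Heavy tails; Universality.**

## 1 Introduction

Precise risk formulas have made linear regression the basic test case for double descent and benign overfitting [1,2]. Most of them assume independent samples. Stojnic [3, Theorem 6] allowed correlations across samples, across features, and within the noise. Using Random Duality Theory, he found the limits of the ridge risk and of four related quantities. His argument rests on a Gaussian comparison inequality. He also suggested that a Lindeberg argument should extend the formulas to other statistics.

This paper determines how many moments such an extension needs. There are two obstacles. First, with correlations on both sides, a non-Gaussian feature matrix has no independent rows, no independent columns, and no rotational symmetry. Second, at zero penalty or under ill-conditioned covariances, nothing deterministic bounds the inverse that defines the estimator.

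We prove that the optimality conditions are stable in a suitable weighted norm, and we then solve them approximately by an explicit multilinear series. The outcome is a pair of sharp moment thresholds, $2$ and $5/2$.

## 2 Mathematical model and definitions

The data are
$$\mathbf y=X\bar\beta+\mathbf e,\qquad X=K^{1/2}Z\Sigma^{1/2}\in\mathbb R^{m\times n},$$
with $K$ and $\Sigma$ positive definite. The prediction risk of an estimator $\hat\beta$ is
$$R=(\hat\beta-\bar\beta)^T\Sigma(\hat\beta-\bar\beta).$$
The general invertible factors of [3] reduce to this form by polar decomposition, since the outer orthogonal matrices are absorbed into $\mathbf e$ and $\bar\beta$. We write $\|\cdot\|$ for Euclidean and operator norms.

### 2.1 Dimensions

Let $\lambda\ge0$. Define $\kappa,\tilde\kappa\ge0$ and the effective dimension $d$ by
$$T=K(K+\tilde\kappa I)^{-1},\quad S=\Sigma(\Sigma+\kappa I)^{-1},\quad \operatorname{tr}T=\operatorname{tr}S=d,\quad \kappa\tilde\kappa d=m\lambda. \tag{1}$$
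This is the parametrization of [4]. The solution is unique: each $d\in(0,\min(m,n)]$ determines $\kappa$ and $\tilde\kappa$, and $\tilde\kappa\operatorname{tr}(\kappa S)$ decreases from $\infty$ to $0$ as $d$ grows. Put
$$\sigma_1=\operatorname{tr}T^2/d,\qquad \sigma_2=\operatorname{tr}S^2/d,\qquad \delta=1-\sigma_1\sigma_2 .$$
We consider an arbitrary sequence of problems $(m,n,K,\Sigma,\lambda,\bar\beta,\mathbf e)$, subject only to
$$d\to\infty,\qquad \delta\ge\delta_0>0. \tag{D}$$
The number $\delta$ is the denominator in the risk formula, so the second condition excludes the interpolation peak.

This condition does not require bounded condition numbers. Suppose that $n\ge2m$ and that the ordered eigenvalues of $\Sigma$ satisfy $\mu_{\lfloor2d\rfloor}\ge c\mu_{\lceil d/2\rceil}$, as every power law does. For large $d$, the equation $\operatorname{tr}S=d$ forces $\kappa\ge\mu_{\lfloor2d\rfloor}/2$. Hence $\delta\ge\operatorname{tr}(S-S^2)/d\ge c/(4+2c)$, whatever $K$ and $\lambda$ are.

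### 2.2 Statistics

The entries $Z_{ij}$ are independent, with mean zero and variance one. Their laws may differ and may change along the sequence. For $r\ge2$ we use the condition
$$\lim_{L\to\infty}\ \sup\ \mathbb E\big[|Z_{ij}|^r\,1\{|Z_{ij}|>L\}\big]=0, \tag{M$_r$}$$
where the supremum runs over all entries and all problems. For a single fixed law this just says $\mathbb E|Z_{11}|^r<\infty$.

The vectors $\bar\beta$ and $\mathbf e$ are deterministic and not both zero. Since they are arbitrary, our results hold uniformly in them. Any noise independent of $Z$ is therefore covered by conditioning.

### 2.3 Estimators

For $\lambda>0$, the estimator $\hat\beta$ minimizes $\lambda\|\beta\|^2+\|\mathbf y-X\beta\|^2/m$. For $\lambda=0$ we take $\hat\beta=X^+\mathbf y$. This is the minimum norm interpolator if $m<n$ and least squares if $m>n$.

To describe the risk, set
$$f=-K^{-1/2}\mathbf e/\sqrt d,\qquad g=-\kappa\Sigma^{-1/2}\bar\beta,\qquad U_0=\|Tf\|^2,\qquad R_0=\|Sg\|^2,$$
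$$R_*=\frac{R_0+\sigma_2U_0}{\delta},\qquad U_*=\frac{U_0+\sigma_1R_0}{\delta},\qquad R_{\rm lin}=\frac1\delta\Big\|Sg-\frac{SZ^TTf}{\sqrt d}\Big\|^2. \tag{2}$$
Here $R_*$ is the formula of [3], written conditionally on the noise, and $\mathbb ER_{\rm lin}=R_*$. We call $U_0$ the effective noise level. For $K=I$ it equals $d\|\mathbf e\|^2/m^2$.

### 2.4 Relevant literature and our contributions

For correlated samples, the closest result is due to Moniri and Hassani [5]. They prove universality of the ridge estimation error for sub-Gaussian entries, proportional dimensions, a fixed penalty, and an isotropic Gaussian signal. Atanasov, Zavatone-Veth, and Pehlevan [4] treat Gaussian entries in the proportional regime. Other Gaussian dependence structures are studied in [6,7].

For independent samples, Cheng and Montanari [2] obtain dimension free relative approximations under sub-Gaussian or convex concentration assumptions. Han and Xu [8] describe the distribution of the estimator for sub-Gaussian entries, and Stark and Dörnemann [9] approximate the ridge risk under four moments. These three works give convergence rates, which we do not pursue.

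Under (D) we prove the following.

- **Two moments (Theorem 1).** Condition (M$_2$) gives $R=R_*+o_P(R_0+U_0)$, along with all bounded quadratic statistics of the error. This contains [3, Theorem 6]; see Corollary 1.
- **Five halves moments (Theorem 2).** Condition (M$_{5/2}$) gives $R=R_{\rm lin}+o_P(R_*)$, however small $R_*$ is. In particular $R/R_*\to1$ when $\|S\|^2U_0/(dR_*)\to0$. The first statement also describes the risk when it does not concentrate.
- **Sharpness (Theorem 3).** Condition (M$_2$) cannot be dropped, and the exponent $5/2$ cannot be lowered.

To our knowledge, the threshold $5/2$ is new even for independent samples.

Several ideas in the proofs come from elsewhere. The stability estimate is related to Tikhomirov's finite variance theorem for the smallest singular value [10]. It uses the split into compressible and spread vectors [11], the Brascamp–Lieb approach to small ball probabilities [12], and Gaussian smoothing in the manner of [13]. The multilinear series is a version of the non-backtracking expansions behind approximate message passing [14].

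## 3 Precise analysis of all three estimators under finite variance

Throughout this section (D) and (M$_2$) hold. The analysis has four steps, and Theorem 1 summarizes it.

### 3.1 Handling the estimators via a multilinear series

#### 1) Algebraic characterization

Let $W=Z/\sqrt d$, $P=\tilde\kappa K^{-1}$, and $Q=\kappa\Sigma^{-1}$. On $\mathbb R^m\oplus\mathbb R^n$ define
$$D=\begin{pmatrix}P&0\\0&Q\end{pmatrix},\quad A=\begin{pmatrix}0&-W\\W^T&0\end{pmatrix},\quad H=D+A,\quad M=(I+D)^{-1}=\begin{pmatrix}T&0\\0&S\end{pmatrix}.$$
Put $F=(f,g)$ and $v=MF$, so that $\|v\|^2=U_0+R_0$.

**Lemma 1** (Algebraic representation). *If $H$ is invertible and $x=(u,w)=H^{-1}F$, then*
$$w=\Sigma^{1/2}(\hat\beta-\bar\beta),\qquad X\hat\beta-\mathbf y=\tilde\kappa\sqrt d\,K^{-1/2}u .$$
*In particular, $R=\|w\|^2$.*

*Proof.* Put $\beta=\bar\beta+\Sigma^{-1/2}w$. The two block equations read
$$X\beta-\mathbf y=\tilde\kappa\sqrt d\,K^{-1/2}u,\qquad \kappa\sqrt d\,\beta=-X^TK^{-1/2}u .$$
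By (1), $m\lambda\beta+X^T(X\beta-\mathbf y)=0$. This identifies $\beta$ when $\lambda>0$. Let $\lambda=0$. If $\kappa>0$, then $\beta$ lies in the range of $X^T$. If $\kappa=0$, invertibility of $H$ makes $X$ injective. In both cases $\beta=X^+\mathbf y$. ∎

#### 2) Establishing stability

We use the norms $|x|_-=\|M^{1/2}x\|$ and $|x|_+=\|M^{-1/2}x\|$, which satisfy $|x|_-\le\|x\|\le|x|_+$.

**Lemma 2** (Stability). *The matrix $H$ is invertible with probability tending to one, and*
$$\Lambda:=\sup_{x\ne0}\frac{|x|_+}{|Hx|_-}=O_P(1).$$

*Proof.* We will show that
$$\|(Q+W^TTW)^{-1}\|+\|(P+WSW^T)^{-1}\|=O_P(1), \tag{3}$$
where a singular matrix has inverse of norm $\infty$.

This suffices. A bound $1/c$ in (3) gives $c\|x\|^2\le x^TDx+|Ax|_-^2$ for all $x$. Since $A$ is antisymmetric, $x^TDx\le|x|_+|Hx|_-$. Since $DMD\preceq D$, we also have $|Ax|_-\le|Hx|_-+(x^TDx)^{1/2}$. Therefore
$$|x|_+^2=\|x\|^2+x^TDx\le(1+3/c)\,|x|_+|Hx|_-+(2/c)\,|Hx|_-^2,$$
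which bounds $\Lambda$. By symmetry it is enough to treat the first term of (3).

*A gap between dimensions.* Let $T'=2T(I+T)^{-1}$ and $S'=(I+2Q)^{-1}$, with traces $d_1$ and $d_2$. We have $T'\preceq I$, $T'-T\succeq(T-T^2)/2$, and $S-S'\succeq(S-S^2)/2$. Hence
$$d_2\le d\le d_1\le2d,\qquad d_1-d_2\ge d(2-\sigma_1-\sigma_2)/2\ge\delta_0d/2 .$$
Put $G=2Q+W^TT'W\preceq2(Q+W^TTW)$. By Markov's inequality, the event
$$\mathcal H=\{\operatorname{tr}(S'W^TT'W)\le C_0d\}$$
has probability at least $1-2/C_0$. For each $C_0$ we will find $\varepsilon>0$ with $\mathbb P(\mathcal H,\ \lambda_{\min}(G)\le\varepsilon^2)\to0$.

*A small ball bound.* Let $\theta_{\le\ell}$ denote the vector $\theta$ with its coordinates of modulus greater than $\ell$ set to zero. By (M$_2$) there is $t_0>0$ such that $|\mathbb Ee^{\mathrm itZ_{ij}}|\le e^{-t^2/4}$ for $|t|\le t_0$. The characteristic function $\phi_i$ of $(Z\theta)_i$ therefore satisfies
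$$|\phi_i(t)|\le e^{-t^2\|\theta_{\le\ell}\|^2/4}\qquad\text{for }|t|\le t_0/\ell .$$

We use the geometric Brascamp–Lieb inequality [15] in its Gaussian form. If $\xi$ is standard Gaussian, the $n_i$ are unit vectors, $c_i>0$, and $\sum c_in_in_i^T\preceq I$, then
$$\mathbb E\prod_ih_i(n_i^T\xi)^{c_i}\le\prod_i(\mathbb Eh_i(\xi_1))^{c_i}\qquad\text{for }h_i\ge0.$$
The case $\preceq I$ follows from the case $=I$ by adding constant functions. Take $c_i=T'_{ii}$, and let $n_i$ be the normalized $i$th column of $T'^{1/2}$. For $b>0$ we obtain
$$\begin{aligned}\mathbb Ee^{-b\|T'^{1/2}Z\theta\|^2/2}&=\mathbb E\prod_i\phi_i\big(\sqrt b\,(T'^{1/2}\xi)_i\big)\le\prod_i\Big(\mathbb E|\phi_i(\sqrt{bc_i}\,\xi_1)|^{1/c_i}\Big)^{c_i}\\&\le\Big[(1+b\|\theta_{\le\ell}\|^2/2)^{-1/2}+2e^{-t_0^2/(2b\ell^2)}\Big]^{d_1}.\end{aligned} \tag{4}$$
For a unit vector $\theta$, $\ell=1$, and a small fixed $b$, the bracket is a constant less than one. So for some $c_0>0$,
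$$\mathbb P(\|T'^{1/2}W\theta\|^2\le c_0)\le e^{-c_0d}\qquad\text{whenever }\|\theta\|\ge1/2. \tag{5}$$

We also need a change of mean. If two Gaussian measures $\nu,\nu'$ have the same covariance $V$ and their means differ by $a$, Cauchy–Schwarz gives
$$\nu(E)\ge\nu'(E)^2e^{-a^TV^{-1}a}. \tag{6}$$

Choose $0<c_1\le c_0/26$ with $4c_1+(c_1^2+C_0c_1)/c_0\le2/3$. The constants $\varepsilon\le c_1$ and $\ell$ are chosen below. Suppose that $\mathcal H$ holds and that a unit vector $w$ satisfies $w^TGw\le\varepsilon^2$.

*The compressible case, $\|w_{\le\ell}\|\le c_1$.* Then $w$ lies in the deterministic set
$$\mathcal C=\{w:\ \|w\|=1,\ 2w^TQw\le c_1^2,\ \|w_{\le\ell}\|\le c_1\}.$$
On $\mathcal C$ we have $w_j^2\le2S'_{jj}$. So $w$ has at most $\ell^{-2}$ coordinates exceeding $\ell$ in modulus, and they lie in a fixed set of at most $2d/\ell^2$ indices. It follows that $\mathcal C$ has a $3c_1$-net, contained in $\mathcal C$, of size $d^{O(1)}$. A net point $w^\circ$ nearest to $w$ satisfies $(w-w^\circ)^TS'^{-1}(w-w^\circ)\le13c_1^2$.

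Let $E=\{\theta:\|\theta\|\ge1/2,\ \|T'^{1/2}W\theta\|^2\le c_0\}$. By Markov's inequality and the choice of $c_1$, the measure $N(w,c_1S'/d)$ gives $E$ mass at least $1/3$. By (6), $N(w^\circ,c_1S'/d)$ gives it mass at least $e^{-13c_1d}/9$. For each fixed $w^\circ$, however, (5) bounds the expectation of this mass by $e^{-c_0d}$. This case thus has probability at most $d^{O(1)}e^{-c_0d/2}$.

*The spread case, $\|w_{\le\ell}\|>c_1$.* Now let $E=\{\theta:\|\theta_{\le2\ell}\|\ge c_1/2\}$. Let $\pi$ and $\nu$ be the centered Gaussian measures with precision matrices $d(I+2Q/\varepsilon^2)$ and $d(I+G/\varepsilon^2)$. Then
$$\mathcal I:=\int_Ee^{-\|T'^{1/2}Z\theta\|^2/(2\varepsilon^2)}\,\pi(\mathrm d\theta)=\Big(\frac{\det(\varepsilon^2I+2Q)}{\det(\varepsilon^2I+G)}\Big)^{1/2}\nu(E).$$
On $\mathcal H$ the denominator is at most $e^{C_0d}\det(I+2Q)$. The numerator is at least $\varepsilon^{2d_2}\det(I+2Q)$, because $1-s+s\varepsilon^2\ge\varepsilon^{2s}$ for each eigenvalue $s$ of $S'$.

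To bound $\nu(E)$, let $\theta\sim\nu$ and $J=\{j:|w_j|\le\ell\}$. The covariance of $\theta$ is at most $S'/d$. By symmetry, $\|(w+\theta)_J\|\ge c_1$ with probability at least $1/2$. The indices $j\in J$ with $|\theta_j|>\ell$ contribute at most $4\ell^{-2}\sum\theta_j^4$ to the square of this norm, and that sum has mean at most $12/(d\ell^2)$. Hence $w+\theta\in E$ with probability at least $1/3$ for large $d$. By (6), $\nu(E)\ge e^{-2d}/9$, and so
$$\mathcal I\ge\tfrac19\,\varepsilon^{d_2}e^{-(2+C_0/2)d}.$$

On the other hand, if $\ell$ is small enough in terms of $\varepsilon$, then (4) gives $\mathbb E\mathcal I\le(4\varepsilon/c_1)^{d_1}$. This case therefore has probability at most
$$9\,(4/c_1)^{2d}\,e^{(2+C_0/2)d}\,\varepsilon^{\delta_0d/2},$$
which tends to zero for a small fixed $\varepsilon$. ∎

#### 3) Determining the multilinear calculus

Let $a_i$ and $b_j$ be the coordinate vectors of the two blocks. For a position $p=(i,j)$ put $A_p=(b_ja_i^T-a_ib_j^T)/\sqrt d$, so that $A=\sum_pZ_pA_p$. For a block diagonal matrix $B$ put
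$$\Gamma(B)=d^{-1}\operatorname{diag}\big((\operatorname{tr}B_{22})I_m,\ (\operatorname{tr}B_{11})I_n\big).$$
Note that $\Gamma(M)=I$. Direct calculation gives
$$\|A_p\|\le d^{-1/2},\quad\sum_p|A_px|_-^2=\|x\|^2,\quad\sum_p(\theta^TA_px)^2\le\frac2d\|\theta\|^2\|x\|^2,\quad\sum_pA_pBA_p=-\Gamma(B). \tag{7}$$
Let $\mathcal B$ be the set of matrices $M^{1/2}\Psi M^{1/2}$ with $\Psi$ block diagonal and $\|\Psi\|\le1$. For $B\in\mathcal B$ we have $\|Bx\|\le|x|_-$ and $\|\Gamma(B)\|\le1$.

Fix $\varsigma>0$. By (M$_2$), truncating and standardizing each $Z_p$ produces a variable $Y_p$ with
$$\mathbb EY_p=0,\qquad\mathbb EY_p^2=1,\qquad|Y_p|\le L,\qquad\mathbb E(Z_p-Y_p)^2\le\varsigma^2,$$
where $L$ depends only on $\varsigma$.

Write $\sum^*$ for a sum over distinct indices. A *chain* of length $k$ is a random vector
$$x=\sum{}^*\,Y_{p_1}\cdots Y_{p_k}\,c(p_1,\dots,p_k),\qquad c(p_1,\dots,p_k)=B_kA_{p_k}\cdots B_1A_{p_1}v^\circ,$$
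with deterministic $B_l\in\mathcal B$ and $\|v^\circ\|\le1$. Let $[x]^2$ be the sum of $\|c\|^2$ over *all* tuples. By (7), $[x]\le1$.

For $\Xi\in\{Y,Z\}$ put $A^\Xi=\sum\Xi_pA_p$, and denote the multilinear part of $A^\Xi x$ by
$$A^\Xi\circ x=\sum{}^*\,\Xi_pY_{p_1}\cdots Y_{p_k}\,A_pc(p_1,\dots,p_k).$$
Every chain of length $k\ge1$ has the form $x=B_k(A^Y\circ x^-)$, where $x^-$ is a chain of length $k-1$.

Products of centered variables over different sets of positions are orthogonal. So if the centered variables $\xi_p^{(l)}$ are functions of $Z_p$ with $L^2$ norms at most $y_l$, then in any Euclidean norm
$$\mathbb E\Big\|\sum{}^*\xi^{(1)}_{p_1}\cdots\xi^{(k)}_{p_k}c(p_1,\dots,p_k)\Big\|^2\le k!\,y_1^2\cdots y_k^2\sum\|c\|^2. \tag{8}$$
Together with (7), this gives
$$\begin{gathered}\mathbb E\|x\|^2+\mathbb E|A^Y\circ x|_-^2\le C_k[x]^2,\qquad\mathbb E|A^Z\circ x-A^Y\circ x|_-^2\le C_k\varsigma^2[x]^2,\\ \mathbb E\langle\theta,A^Y\circ x\rangle^2\le C_k\|\theta\|^2/d .\end{gathered} \tag{9}$$

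**Lemma 3** (Contraction). *Let $x$ be a chain of length $k\ge1$, and put $\gamma_p=\mathbb E\,\Xi_pY_p$. Then*
$$A^\Xi x=A^\Xi\circ x+\Big(\sum_p\gamma_pA_pB_kA_p\Big)x^-+\mathrm{Err},\qquad\mathbb E\|\mathrm{Err}\|^2\le C_{k,L}[x]^2/d .$$

*Proof.* The difference $A^\Xi x-A^\Xi\circ x$ consists of the terms with $p=p_l$ for some $l\le k$. Fix $l$, and write $\Xi_pY_p$ as $\gamma_p$ plus a centered variable of $L^2$ norm at most $L$. By (8) and $\|A_p\|\le d^{-1/2}$, the centered part obeys the stated error bound.

What remains is multilinear in the other $k-1$ variables. Its coefficient is $\sum_{p_l}\gamma_{p_l}A_{p_l}c(p_1,\dots,p_k)$, where $p_l$ avoids the other positions. Dropping this restriction adds $k-1$ terms of norm at most $d^{-1/2}\|c\|$ to each coefficient, and no tuple is used twice. By (8), this change also obeys the error bound. For $l=k$, the unrestricted sum is the main term of the lemma.

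For $l<k$, write $c=EA_{p_l}y$, where $y=c(p_1,\dots,p_{l-1})$ and $E=B_kA_{p_k}\cdots A_{p_{l+1}}B_l$. The matrix $E$ has rank at most two. By (8), it suffices to prove
$$\Big\|\sum_p\gamma_pA_pEA_py\Big\|^2\le\frac Cd\sum_p\|EA_py\|^2. \tag{10}$$
Suppose $y=(u,0)$, and let $E_2$ be the restriction of $E$ to the second block. The vector on the left of (10) is
$$\frac1d\sum_{i,j}\gamma_{ij}u_i\big[(a_i^TEb_j)b_j-(b_j^TEb_j)a_i\big].$$
We have $|\gamma_{ij}|\le1$, and the rank bound gives $\sum_j|b_j^TEb_j|\le\sqrt2\|E_2\|_F$. The vector therefore has norm at most $3\|u\|\|E_2\|_F/d$. The sum on the right of (10) equals $\|u\|^2\|E_2\|_F^2/d$, so (10) holds.

The case $y=(0,w)$ is symmetric. For general $y$ the two right hand sides add, because $E$ is block diagonal or block antidiagonal. ∎

**Lemma 4** (Inner products). *Let $x,x'$ be chains, let $B\in\mathcal B$, and let $\Psi$ be block diagonal with $\|\Psi\|\le1$. Write $\approx$ for equality up to an $L^1$ error $Cd^{-1/2}$, where $C$ depends on $L$ and the lengths. Then*

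*(a) $\langle x,\Psi x'\rangle\approx0$ if the lengths differ;*

*(b) $\langle A^Y\circ x,\ B(A^Y\circ x')\rangle\approx\langle x,\Gamma(B)x'\rangle$.*

*Proof.* We induct on the smaller length $l$, which by transposition we may take to be that of $x$.

For $l=0$, part (a) follows from (9). For $l\ge1$, the inner product in (a) equals $\langle A^Y\circ x^-,\tilde B(A^Y\circ x'^-)\rangle$ for some $\tilde B\in\mathcal B$. It is negligible by (b) and (a) at level $l-1$.

For (b), put $x''=B(A^Y\circ x')$. Apply Lemma 3 to $x$, then antisymmetry, then Lemma 3 to $x''$:
$$\langle A^Y\circ x,x''\rangle\approx\langle\Gamma(B_l)x^-,x''\rangle-\langle x,A^Y\circ x''\rangle+\langle x,\Gamma(B)x'\rangle .$$
The first term is absent if $l=0$, and otherwise it is negligible by (a) at level $l-1$. The second term is negligible by (9) if $l=0$. If $l\ge1$, we write $\langle x,A^Y\circ x''\rangle=\langle A^Y\circ x^-,B_l^T(A^Y\circ x'')\rangle$ and use (b) and (a) at level $l-1$. ∎

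#### 4) Handling the series

Normalize $\|v\|=1$, and define chains by
$$x_{-1}=0,\qquad x_0=v,\qquad x_{k+1}=-M(A^Y\circ x_k).$$
Define $U_{k+1}=\sigma_1R_k$ and $R_{k+1}=\sigma_2U_k$. Summing over one position at a time gives
$$[x_k]^2=U_k+R_k\le(1-\delta_0)^{\lfloor k/2\rfloor},\qquad\sum_kU_k=U_*,\qquad\sum_kR_k=R_* . \tag{11}$$

Apply Lemma 3 with $\Xi=Z$. Since $|\gamma_p-1|\le\varsigma$, the diagonal matrix $-\sum_p\gamma_pA_pMA_p$ is within $\varsigma$ of $I$. Using (9) as well, we get $Ax_k=-M^{-1}x_{k+1}+x_{k-1}+\rho_k$, where
$$\big(\mathbb E|\rho_k|_-^2\big)^{1/2}\le C_k\varsigma\,([x_k]+[x_{k-1}])+C_{k,L}[x_k]/\sqrt d . \tag{12}$$
Since $H=M^{-1}-I+A$, this relation telescopes:
$$Hx_k=J_k-J_{k+1}+\rho_k,\qquad J_k=M^{-1}x_k+x_{k-1},\qquad J_0=F . \tag{13}$$

The four steps combine into the following result.

**Theorem 1** (Characterization of all three estimators – finite variance). *Assume (D) and (M$_2$), and let $x=(u,w)$ be as in Lemma 1. For every deterministic $\theta$ with $\|\theta\|\le1$ and every deterministic $\Psi=\operatorname{diag}(\Psi_1,\Psi_2)$ with $\|\Psi\|\le1$,*
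$$\theta^T(x-v)=o_P(\|v\|),$$
$$(x-v)^T\Psi(x-v)=R_*\frac{\operatorname{tr}(\Psi_1T^2)}d+U_*\frac{\operatorname{tr}(\Psi_2S^2)}d+o_P(\|v\|^2).$$
*In particular,*
$$R=R_*+o_P(R_0+U_0),$$
*and $R/R_*\to1$ in probability whenever $\sigma_2$ is bounded away from zero.*

*Proof.* By linearity we may assume $\|v\|=1$. Lemma 4 and induction show that the two blocks of $x_k$ have squared norms $U_k+o_P(1)$ and $R_k+o_P(1)$. The same lemma gives
$$|A^Y\circ x_k|_-^2=[x_k]^2+o_P(1),\qquad x_k^T\Psi x_l=o_P(1)\quad(k\ne l).$$
For $k\ge1$ it also gives
$$\theta^Tx_k=o_P(1),\qquad x_k^T\Psi x_k=R_{k-1}\frac{\operatorname{tr}(\Psi_1T^2)}d+U_{k-1}\frac{\operatorname{tr}(\Psi_2S^2)}d+o_P(1).$$
So the partial sum $x^{(N)}=x_0+\dots+x_N$ satisfies both claims, up to the geometric tails of the series in (11). Moreover, $\|x^{(N)}\|^2\le2/\delta_0+o_P(1)$.

By (13) and Lemma 2,
$$\|x-x^{(N)}\|\le\Lambda\Big(|J_{N+1}|_-+\sum_{k\le N}|\rho_k|_-\Big),\qquad|J_{N+1}|_-\le2[x_N]+o_P(1).$$
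By (11) and (12), the right hand side is arbitrarily small with arbitrarily high probability if we first take $N$ large, then $\varsigma$ small, and then $d$ large. This proves both claims.

The risk formula follows from $R=\|w\|^2$ and $R_0+\sigma_2U_*=R_*$. The last assertion follows from $R_0+U_0\le R_*/\sigma_2$. ∎

### 3.2 The proportional regime

**Corollary 1** (Stojnic's characterization under finite variance). *Assume (M$_2$). Let $m/n\to\alpha\in(0,\infty)$, fix $\lambda>0$, and let $\|\bar\beta\|=1$. Suppose that the spectra of $K$ and $\Sigma$ stay in a compact subset of $(0,\infty)$. Let $\mathbf e\sim N(0,\Omega)$ be independent of $Z$, with $\|\Omega\|$ bounded. Put $\bar R=\mathbb ER_*$ and $\bar U=\mathbb EU_*$. Then, up to errors that vanish in $L^1$,*
$$R\simeq\bar R,\qquad\|\hat\beta\|^2\simeq\|S\bar\beta\|^2+\frac{\bar U}d\operatorname{tr}\big[\Sigma(\Sigma+\kappa I)^{-2}\big],\qquad\|u\|^2\simeq\bar U,$$
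$$\frac{\|\mathbf y-X\hat\beta\|^2}m\simeq\frac{\tilde\kappa^2}m\operatorname{tr}\big[(\Omega+\bar RK)(K+\tilde\kappa I)^{-2}\big].$$

*Proof.* We have $\kappa d\le\operatorname{tr}\Sigma$ and $\tilde\kappa d\le\operatorname{tr}K$, so (1) bounds $\kappa$ and $\tilde\kappa$ from below. Then $\kappa d$ and $\tilde\kappa d$ are of order $n$, and (1) bounds $\kappa$ and $\tilde\kappa$ from above. Hence (D) holds.

By Lemma 1, each quantity is a sum of a constant, a bounded linear form, and a bounded block diagonal quadratic form in $x$. Apply Theorem 1 conditionally on $\mathbf e$. The resulting quadratic forms in $\mathbf e$ have variance $O(1/n)$, which gives convergence in probability.

Finally, comparison with the objective at $\bar\beta$ bounds each quantity by $C(1+\|\mathbf e\|^2/m)$. This gives uniform integrability. ∎

In the notation of [3, Theorem 6],
$$\hat\gamma=\lambda/\kappa,\qquad\alpha\bar a_{2,r}=\sigma_1\sigma_2,\qquad\alpha\sigma^2\bar a_{3,r}=\sigma_2\,\mathbb EU_0,\qquad\nu_1=2\tilde\kappa\sqrt{nd}\,\|u\|/m .$$
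The optimal objective is $\lambda\|\hat\beta\|^2$ plus the normalized squared residual. All five quantities of that theorem are therefore covered.

## 4 Risks far below the noise level

When $\sigma_2\to0$, the risk can be much smaller than $U_0$, and Theorem 1 no longer identifies its leading order. The loss comes from the errors $\rho_0$ and $\rho_1$ in (12). We therefore replace $x_0+x_1$ by a nonlinear expression that accounts for unusually large rows of $Z$.

### 4.1 Analysis under five halves moments

#### 1) Algebraic characterization

In steps 1) and 2) we assume (D), (M$_{5/2}$), $g=0$, and $\|Tf\|=1$. We identify $v$ with $Tf\in\mathbb R^m$. Let $z_i$ be the $i$th row of $W$, and put
$$\sigma=\sigma_2,\qquad\varpi=\sigma/d,\qquad t_i=T_{ii},\qquad s_j=S_{jj}/d,\qquad w_1=-SW^Tv .$$
We have $\sum t_i=d$, $\sum s_j=1$, and $\sum s_j^2\le\varpi$. Jensen's inequality and $\|S\|^2\le\sigma d$ give
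$$\sum_js_j^{1+a}\le\varpi^a\quad(0\le a\le1),\qquad\|S\|\sqrt\varpi\le\sigma . \tag{14}$$

Write $z_i^TSz_i=q_i+o_i$, where $q_i=\sum_js_jZ_{ij}^2$. Then $\mathbb Eq_i=1$ and $\mathbb Eo_i^2\le2\varpi$. With $\bar q_i=\max(q_i,1/2)$, define
$$\psi_i=\frac{v_i}{1+t_i(\bar q_i-1)},\quad\eta_i=(1-\bar q_i)\psi_i,\quad\chi_i=\sum_{l\ne i}T_{il}\eta_l,\quad\iota_i=1\{t_iq_i\le2\},\quad\varphi_i=\psi_i+\iota_i\chi_i .$$
Note that $\psi_i=v_i+t_i\eta_i$. Our replacement for $x_0+x_1$ is
$$\tilde x=(\tilde u,\tilde w),\qquad\tilde u=v+T\eta=\psi+\chi,\qquad\tilde w=-SW^T\varphi .$$

Let $J_2^Z$ be the vector $J_2$ of (13) with $Z$ in place of $Y$. Its second block is $w_1$, and its first block has coordinates $-o_iv_i-\sum_{l\ne i}z_i^TSz_lv_l$. Put
$$\Delta=w_1-\tilde w=\sum_lSz_l(t_l\eta_l+\iota_l\chi_l),\qquad n_i=\sum_{l\ne i}T_{li}\iota_lSz_l .$$
Let $\Delta^{(i)}$ be $\Delta$ with all terms involving row $i$ deleted, including those inside the $\chi_l$.

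Since $P\tilde u=f+\eta-\tilde u$ and $Q\tilde w=-W^T\varphi-\tilde w$, the first block of $F-H\tilde x-J_2^Z$ has coordinates
$$(\bar q_i-q_i)\psi_i-o_i(\varphi_i-v_i)+(1-q_i\iota_i)\chi_i-z_i^T\Delta^{(i)}-\eta_iz_i^Tn_i . \tag{15}$$
Its second block is
$$-\Delta-\sum_iz_i(1-\iota_i)\chi_i . \tag{16}$$

#### 2) Handling the residual

**Lemma 5** (Corrected first step). *We have*
$$\mathbb E\|\tilde w-w_1\|^2=o(\sigma),\qquad\mathbb E|F-H\tilde x-J_2^Z|_-^2=o(\sigma+\sqrt\varpi).$$

*Proof.* We use two published inequalities.

- The von Bahr–Esseen inequality [16] states that $\mathbb E|\sum\xi_j|^r\le2\sum\mathbb E|\xi_j|^r$ for independent centered variables and $1\le r\le2$.
- The decoupling inequality [17, Theorem 3.1.1] concerns vector valued sums $\sum^*h_{i_1\dots i_r}(z_{i_1},\dots,z_{i_r})$ of functions of independent variables. The mean square of such a sum is at most $C_r$ times that of the sum in which the $r$ arguments come from $r$ independent copies of $(z_i)$.

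After decoupling, we condition on all copies but one and apply
$$\mathbb E\Big\|\sum\xi_i\Big\|^2\le\sum\mathbb E\|\xi_i\|^2+\Big\|\sum\mathbb E\xi_i\Big\|^2\qquad(\xi_i\text{ independent}). \tag{17}$$

*Bounds for one row.* Let $h(y)=\min(y^2,|y|)$ and $\omega=\max_i\mathbb Eh(q_i-1)$. Split each $Z_{ij}^2$ according to whether $|Z_{ij}|\le L$, and center both parts. The inequality $h(y+y')\le4y^2+4|y'|^{5/4}$, von Bahr–Esseen, and (14) give
$$\omega\le4L^4\varpi+C\varpi^{1/4}\sup\mathbb E\big[|Z_{ij}|^{5/2}1\{|Z_{ij}|>L\}\big].$$
Since $L$ is arbitrary and $\varpi\to0$,
$$\omega=o(\varpi^{1/4}). \tag{18}$$
Chebyshev's inequality for the bounded part, with a fixed large $L$, gives $\mathbb P(q_i<1/2)\le C\varpi$.

From the definitions,
$$|\psi_i|\le2|v_i|,\qquad|t_i\eta_i|\le|v_i|\min(1,2|q_i-1|),\qquad t_i\eta_i^2\le4v_i^2h(q_i-1),$$
and $|\eta_i+v_i(q_i-1)|\le C|v_i|h(q_i-1)$. Thus $|\mathbb E\eta_i|\le C|v_i|\omega$. Since $(T^2)_{ii}\le t_i$, (17) gives
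$$\mathbb E\|\chi\|^2\le C\omega .$$

On the event $\iota_i=0$ we have $q_i>2/t_i\ge2$. On its complement, $t_i(q_i-1)^2\le2h(q_i-1)$. Hence
$$\mathbb Eq_i(1-\iota_i)\le2\omega,\qquad\mathbb P(\iota_i=0)\le t_i\omega,\qquad t_i\mathbb E(1-q_i\iota_i)^2\le C\omega .$$
The row $z_i$ has covariance $I/d$. By Cauchy–Schwarz, the vectors $\mu_i=\mathbb Ez_i\iota_i=-\mathbb Ez_i(1-\iota_i)$ therefore satisfy
$$\sum_i\|\mu_i\|^2\le\sum_it_i\omega/d=\omega .$$

*The vector $\Delta$.* We first bound the mean of $\sum_lSz_lt_l\eta_l$. As a function of $q_l$, the quantity $t_l\eta_l$ is bounded by $|v_l|$ and has Lipschitz constant at most $4t_l|v_l|$. Comparing it with its value at $Z_{lj}=0$ gives
$$|\mathbb EZ_{lj}t_l\eta_l|\le4|v_l|\,\mathbb E\big[|Z_{lj}|\min(1,t_ls_jZ_{lj}^2)\big]=o(1)\,|v_l|(t_ls_j)^{3/4}.$$
The $o(1)$ is uniform, by (M$_{5/2}$) and $t_ls_j\le1/d$. Using (14) and $\sum_l|v_l|t_l^{3/4}\le\sqrt d$, we obtain
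$$\Big\|\sum_l\mathbb ESz_lt_l\eta_l\Big\|\le\|S\|\,o(\varpi^{1/4})=o(\sqrt\sigma).$$

The variance of the same sum is at most
$$\max_l\mathbb E\big[\|Sz_l\|^2\min(1,4(q_l-1)^2)\big]=o(\sigma).$$
Indeed, $q_l\to1$ in probability, uniformly in $l$. Also, replacing $Z$ by $Y$ changes $Sz_l$ by at most $\varsigma\sqrt\sigma$ in $L^2$ and leaves a vector with fourth moment at most $C_L\sigma^2$.

The other part of $\Delta$ is $\sum_lSz_l\iota_l\chi_l$. By decoupling and (17), its mean square is at most
$$C(\sigma+\|S\|^2\omega)\,\mathbb E\|\chi\|^2\le C(\sigma\omega+\|S\|^2\omega^2)=o(\sigma),$$
where we used (14) and (18). This proves the first claim. The same bounds hold for $\Delta^{(i)}$ and its decoupled version, uniformly in $i$.

*The terms of (15).* The first two terms have squared Euclidean norms of mean $O(\varpi)=o(\sigma)$. For the second term we use $|\varphi_i-v_i|\le|v_i|+|\chi_i|$ and the independence of $\chi_i$ and $o_i$.

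For the other three terms, we multiply by $T^{1/2}$, decouple, and apply (17). Up to a constant, the mean square of the third term is at most
$$\max_i\big[t_i\mathbb E(1-q_i\iota_i)^2+(\mathbb E(1-q_i\iota_i))^2\big]\,\mathbb E\|\chi\|^2\le C\omega^2=o(\sqrt\varpi).$$
In the fourth term $z_i$ is centered, so its mean square is at most $C\sum_i(t_i/d)\,o(\sigma)=o(\sigma)$.

For the fifth term, use $|\eta_i|\le|v_i|/t_i$ in the first sum of (17), and use Cauchy–Schwarz with $\mathbb E\eta_i^2\le4v_i^2\omega/t_i$ in the second. This gives the bound $C\sum_iv_i^2\,\mathbb E\|n_i\|^2/(t_id)$. By (17) again,
$$\mathbb E\|n_i\|^2\le(T^2)_{ii}(\sigma+\|S\|^2\omega)\le t_i\sigma(1+d\omega).$$
So the fifth term contributes at most $C\sigma(1/d+\omega)=o(\sigma)$.

*The last term of (16).* We have $\mathbb E[z_i^TSz_i(1-\iota_i)]\le2\omega+\sqrt{2\varpi}$. After multiplication by $S^{1/2}$, decoupling and (17) bound the mean square of this term by
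$$C(\omega+\sqrt\varpi)\,\mathbb E\|\chi\|^2=o(\sqrt\varpi).$$
∎

These two steps lead to the relative form of the characterization.

**Theorem 2** (Characterization of all three estimators – relative error). *Assume (D) and (M$_{5/2}$). Then*
$$R=R_{\rm lin}+o_P(R_*).$$
*Moreover, $R/R_*\to1$ in probability if*
$$\frac{\|S\|^2U_0}{dR_*}\to0 . \tag{19}$$
*For Gaussian entries, (19) is also necessary for this convergence.*

*Proof.* We begin with $R_{\rm lin}$. Replacing $Z$ by $Y$ changes the vector in its definition by at most $\varsigma\sqrt{R_*}$ in $L^2$. After this replacement, the squared norm of the vector has mean $\delta R_*$ and variance at most
$$C_L\frac{U_0}d\Big(\|S^2g\|^2+\frac{U_0}d\operatorname{tr}S^4\Big)\le C_L\frac{\|S\|^2U_0}d\,R_* .$$
So (19) implies $R_{\rm lin}/R_*\to1$.

For Gaussian entries, $\operatorname{Var}R_{\rm lin}\ge2(\|S\|^2U_0/d)^2$ and $\mathbb ER_{\rm lin}^4\le CR_*^4$. Convergence of $R_{\rm lin}/R_*$ to one in probability then implies convergence in $L^2$, and hence (19).

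It remains to prove the first assertion. By passing to subsequences, we may assume that $\sigma_2$ is bounded below or tends to zero. In the first case (19) holds, and Theorem 1 finishes the proof.

Let $\sigma=\sigma_2\to0$, so that $\delta\to1$. It suffices to show
$$\|w-Sg+SW^TTf\|=o_P\big(\sqrt{R_0}+\sqrt{\sigma U_0}\big).$$
By linearity we may treat $f=0$ and $g=0$ separately. For $f=0$, Theorem 1 gives $\|w-Sg\|^2=\sigma U_*+o_P(R_0)=o_P(R_0)$.

For $g=0$, normalize $U_0=1$ and use $\tilde x+x_2+x_3$ as an approximate solution. By (13), its residual is
$$F-H(\tilde x+x_2+x_3)=(F-H\tilde x-J_2^Z)+(J_2^Z-J_2)+J_4-\rho_2-\rho_3 .$$
Here $[x_1]^2=\sigma$, $[x_2]^2\le\sigma$, and $[x_3]^2\le\sigma^2$. By (7)–(9),
$$\mathbb E|J_2^Z-J_2|_-^2\le C\varsigma^2\sigma,\qquad\mathbb E|J_4|_-^2\le C\sigma^2 .$$
With (12) and Lemma 5, the norm $|\cdot|_-$ of the residual is at most $C\varsigma\sqrt\sigma+o(\sqrt\sigma+\varpi^{1/4})$ in $L^2$, where $C$ is absolute.

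The second block of any vector $y$ has norm at most $\|S\|^{1/2}|y|_+$. The second block of $x_2$ is zero, and $\|x_3\|=O_P(\sigma)$. By (14), $\|S\|^{1/2}\varpi^{1/4}\le\sqrt\sigma$. Since $\varsigma$ is arbitrary, Lemma 2 now yields $\|w-\tilde w\|=o_P(\sqrt\sigma)$. Lemma 5 then gives $\|w-w_1\|=o_P(\sqrt\sigma)$. ∎

#### 4.1.1 Additional observations

When (19) fails, the limiting risk can depend on the law of the entries. Take $\lambda=0$, $K=I$, $\Sigma=\operatorname{diag}(n/m,1,\dots,1)$, $\bar\beta=0$, and $\mathbf e=(\sqrt m,0,\dots,0)$, with $m\to\infty$ and $n/m^2\to\infty$. Then $S_{11}\to1/2$ and $\operatorname{tr}S^2\to1/4$. Theorem 2 gives $R/R_*=Z_{11}^2+o_P(1)$.

### 4.2 Sharpness of the moment conditions

The counterexample for $5/2$ uses skewed innovations, equicorrelated features, and a noise component common to all samples.

**Theorem 3** (Sharpness).

*(a) Theorem 1 is false for general independent entries of mean zero and variance one.*

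*(b) There is a fixed standardized law, with finite moments of every order below $5/2$, and a sequence of problems satisfying (D) and (19), for which $R/R_*\to\infty$ in probability. Both approximations in Theorem 2 then fail.*

*Proof.* (a) Take $m=n$, $K=\Sigma=I$, $\lambda=1$, $\mathbf e=0$, and $\|\bar\beta\|=1$. Let each entry equal $\pm n^2$ with probability $n^{-4}/2$ each, and zero otherwise. With probability tending to one, $Z=0$ and hence $R=1$. But $T=S=sI$ for a fixed $s\in(0,1)$, so $R_*=(1-s)/(1+s)<1$.

(b) Mix a density proportional to $t^{-7/2}\log t$ on $[2,\infty)$ with a negative atom that makes the mean zero, and rescale to variance one. This law has all moments of order below $5/2$. It satisfies
$$Z_{11}\ge-C,\qquad|Z_{11}|\ge c,\qquad\mathbb P(t\le Z_{11}\le2t)\ge ct^{-5/2}\log t\quad\text{for large }t .$$
Take
$$n=\lfloor m^2/\log m\rfloor,\quad\lambda=0,\quad K=I,\quad\Sigma=I+\frac nm\theta\theta^T,\quad\theta=\mathbf 1/\sqrt n,\quad\bar\beta=0,\quad\mathbf e=\mathbf 1 .$$
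Then $d=m$, $U_0=1$, and $m/n\le\sigma_2\le m/(n-1)+1/m$. Thus $R_*$ has order $m/n$, and (D) and (19) hold.

Put $\zeta=Z\theta$ and $G=ZZ^T/n$. Estimate (3), applied with $K=I$, $\Sigma=I$, and $\lambda=0$, gives $\|G^{-1}\|=O_P(1)$. Since $w=\Sigma Z^T(Z\Sigma Z^T)^{-1}\mathbf 1$, the Sherman–Morrison formula yields
$$\theta^Tw=\Big(1+\frac mn\Big)\frac{\zeta^TG^{-1}\mathbf 1/m}{1+\zeta^TG^{-1}\zeta/m}. \tag{20}$$
The denominator is $O_P(1)$, because $\mathbb E\|\zeta\|^2=m$.

Let $Z_i$ be the rows of $Z$, and put $q_i=\|Z_i\|^2/n\ge c^2$ and $y_i=1/q_i$. Let $G_{\rm off}$ be the off-diagonal part of $G$. Then $G^{-1}\mathbf 1=y-G^{-1}G_{\rm off}\,y$. Isotropy gives $\|\mathbb EZ_ly_l\|^2\le\mathbb Ey_l^2\le C$, so by (17)
$$\mathbb E(G_{\rm off}\,y)_i^2=\frac1{n^2}\,\mathbb E\Big\|\sum_{l\ne i}Z_ly_l\Big\|^2\le\frac{Cm}n .$$
The variables $\zeta_iy_i$ are independent and identically distributed with bounded variance, and $1/m\le m/n$. Hence
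$$\zeta^TG^{-1}\mathbf 1/m=\mathbb E[\zeta_1/q_1]+O_P\big(\sqrt{m/n}\big).$$

Let $q'=q_1-Z_{11}^2/n$. This variable is independent of $Z_{11}$ and bounded away from zero, so
$$\mathbb E\frac{\zeta_1}{q_1}=\sqrt n\,\mathbb E\Big[Z_{11}\Big(\frac1{q_1}-\frac1{q'}\Big)\Big]=-\frac1{\sqrt n}\,\mathbb E\frac{Z_{11}^3}{q_1q'} .$$
Negative values of $Z_{11}$ contribute at most $C/\sqrt n$. Among the positive values, keep only the event $\{\sqrt n\le Z_{11}\le2\sqrt n,\ q'\le2\}$, and note that $\mathbb P(q'\le2)\ge1/2$. We get
$$\mathbb E[\zeta_1/q_1]\le Cn^{-1/2}-c\,n^{-1/4}\log n .$$
The ratio of $n^{-1/4}\log n$ to $\sqrt{m/n}$ has order $(\log m)^{3/4}$, which diverges. By (20) and $R\ge(\theta^Tw)^2$, we conclude that $R/R_*\to\infty$ in probability. On the other hand, $R_{\rm lin}=O_P(R_*)$. ∎

## 5 Conclusion

The characterization of [3] holds for the ridge, minimum norm, and least squares estimators whenever the innovations have uniformly integrable squares and (D) holds. No further condition is needed on the two spectra, the aspect ratio, or the penalty. Relative accuracy at every scale of the risk requires $5/2$ moments. Below that order, the interpolator downweights the rare large rows of a skewed design, and the resulting bias can exceed the entire predicted risk.

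Our results give no convergence rates and do not cover the window $\delta\to0$ around the interpolation peak. A treatment of that window along these lines would need a version of Lemma 2 with sharp dependence on $\delta$.
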